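# On the Capacity-Distortion Region of "Beam-Pointing" Channels: The Many-User Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave base station has to find its users while it serves them. For one user on a noiseless binary beam-pointing channel, Li and Caire showed that the two tasks do not conflict. This work treats the downlink with $K$ users, $M$ directions, block length $L$, peak cost $B$, and unit-delayed output feedback. The directions are independent and uniform, and $K=M^{\gamma+o(1)}$ with $0<\gamma<1$.

Apart from stated critical parameter values, we determine the limit as $K\to\infty$ of the per-user capacity-distortion region for three classes of channels. These are the Gaussian channel with $B$ proportional to $K$; finite channels whose idle symbol can produce every output, with $B$ from order $K$ to order $M$; and the noiseless binary channel, with $B$ at least of order $K$ and $M/B$ constant or a power of $K$. In each case a user must receive about $\ln K$ nats concerning its direction, without beamforming gain, before it can be served. Without a cost constraint, the per-user capacity of these finite channels is asymptotically $[C_\infty-(\ln K)/L]^+$, where $C_\infty$ is the capacity of one aligned beam, and sensing is free. When $B$ is proportional to $K$ and blocks are short, minimum distortion forces the per-user rate to zero.

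## I. Introduction

A large array provides beamforming gain and spatial multiplexing only after the base station (BS) has learned the angles of departure (AoDs) of its users. Li and Caire [1], [2] modeled this by the binary beam-pointing (BBP) channel, which has in-block memory [5] and feedback. Under a peak cost constraint, they found one strategy that attains both capacity and minimum AoD distortion. Thus the capacity-distortion tradeoff, in the sense of [6], is trivial for that channel.

The BBP channel has one user and no noise. For a single-user Gaussian version, [3] and [4] give inner and outer bounds and solve the case of one slot per block. Multi-user beam alignment has been studied as an estimation task, for example in [7].

With several users the model is a broadcast channel with memory and feedback, a class with no general capacity formula. A converse cannot assume that training and data are separate, because data signals also probe the channel. Nor can it assume that users whose directions are unknown must time-share. Maddah-Ali and Tse [8] showed that completely outdated feedback can give a multiplexing gain of order $K/\ln K$.

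*Contribution.* We give matching inner and outer bounds on the per-user capacity-distortion region as $K\to\infty$, for independent uniform directions and $K=M^{\gamma+o(1)}$.

- Theorem 1 treats narrow beams, $B=o(M)$ with $B$ at least of order $K$. Finding all users costs $M\ln K/c$, where $c$ is the capacity per unit cost [9]. This includes the Gaussian channel when $B$ is proportional to $K$. On the noiseless BBP channel it takes $\lceil \ln K/\ln(M/B)\rceil$ full sweeps, provided that this ratio has a finite non-integer limit.
- Theorem 2 treats wide beams, $B$ proportional to $M$, for the finite channels. Its converse shows that no feedback code avoids the overhead of $\ln K$ nats per served user and block.

The converses use two tools. The first is a product martingale, which shows that users with diffuse posteriors receive no beamforming gain on average. The second is an entropy inequality for users whose identities cannot be matched to their directions.

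The nested genie argument follows the idea of [8], and the entropy inequality adapts Shearer's lemma [10]. A threshold of $\ln K$ nats is known in database matching [11], and logarithmic identification costs appear in many-access channels [12] and sparse recovery [13]. Two-stage beam search is also known [14]. Our results are first-order limits. They do not give the region for a fixed $K$.

*Notations.* We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. A set used as a subscript selects the corresponding users. Rounding of quantities that tend to infinity is ignored.

## II. System Model

A transmission has $n=\ell L$ slots, divided into $\ell$ blocks. In each block, user $k\in[K]$ has a direction $S_k\in[M]$, which is the index of the one-hot state in [1]. Directions are uniform and independent across users and blocks. In slot $t$ the BS sends $X_t\in\mathcal X^M$, subject to

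$$\sum_{s=1}^M b(X_t(s))\le B. \tag{1}$$

User $k$ is illuminated by $U_{k,t}=X_t(S_k)$ and observes $Y_{k,t}\sim P_{U_{k,t}}$. The noise is independent across users and slots.

The input $X_t$ is a function of independent uniform messages $W_1,\dots,W_K$ and of all earlier outputs. User $k$ decodes $W_k$ from its own outputs and directions. Our converses hold even if it knows the directions of all users. At the end of each block, the BS forms estimates $\hat S_k$.

We consider three classes of channels.

- **(G)** Gaussian: $\mathcal X=\mathbb C$, $P_x=\mathcal{CN}(x,1)$, and $b(x)=|x|^2$.
- **(F)** Finite and noisy: the alphabets are finite, the capacity is positive, $b(0)=0<b(x)$ for $x\ne0$, and $P_0(y)>0$ for all $y$.
- **(N)** Noiseless binary, as in [1]: $Y=U\in\{0,1\}$ and $b(x)=x$.

Let $C(q)=\sup\{I(U;Y):\mathbb E b(U)\le q\}$. This function is continuous, concave and nondecreasing, with $C(0)=0$. For (G) it equals $\ln(1+q)$. For finite alphabets, put $b_{\max}=\max_x b(x)$ and $C_\infty=C(b_{\max})$.

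**Definition 1.** A pair $(R,D)\in[0,\infty)\times[0,2]$ is achievable if there are codes with $\ell\to\infty$ for which, in the limit:

- the probability that any user errs is zero;
- the average of the $K$ rates is at least $R$;
- the Hamming distortion $2\Pr(\hat S_k\ne S_k)$, averaged over users and blocks, is at most $D$.

The closure of the set of achievable pairs is $\mathcal C_K$.

Throughout, the channel is fixed, $K\to\infty$, and $\ln K/\ln M\to\gamma\in(0,1)$. All $o(\cdot)$ terms in the converses are uniform over codes, users and blocks. Since $\ell\to\infty$ first, we omit the vanishing terms from Fano's inequality.

Within a block, let $\mathcal H_t$ consist of the messages and all outputs up to slot $t$, including those of earlier blocks. Put

$$\pi_{k,t}(s)=\Pr(S_k=s\mid\mathcal H_t).$$

The inputs are determined by $\mathcal H_t$, so the likelihood factors over users. Hence the directions are conditionally independent given $\mathcal H_t$, and $\pi_{k,t}(s)\propto\prod_{j\le t}P_{X_j(s)}(Y_{k,j})$.

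**Lemma 1.** The following hold for every code.

(a) Fix $\epsilon\in(0,1)$ and let $\theta=K^{1-\epsilon}/M$. With probability at least $1-M^{-2}$, for all $s$ and $t$,

$$\sum_k\pi_{k,t}(s)\,\mathbb 1\{\pi_{k,t}(s)\le\theta\}\le(1+o(1))\frac KM. \tag{2}$$

(b) Let $Q_1,\dots,Q_L$ be deterministic output laws. For finite alphabets, take them from a fixed finite family with all $\mathrm{KL}(P_x\|Q)<\infty$. For (G), take $Q_j=P_0$. For each $k$ and fixed $\delta>0$, with probability $1-o(1)$, for all $t$,

$$\ln\big(M\pi_{k,t}(S_k)\big)\le(1+\delta)\sum_{j\le t}\mathrm{KL}(P_{U_{k,j}}\|Q_j)+\delta\ln K. \tag{3}$$

*Proof.* We use Ville's inequality: a nonnegative supermartingale ever reaches $z$ times its initial value with probability at most $1/z$.

(a) Put $a=M/K^{1-\epsilon/2}$. By conditional independence,

$$\prod_k(1+a\pi_{k,t}(s))=\mathbb E\Big[\prod_k(1+a\mathbb 1\{S_k=s\})\,\Big|\,\mathcal H_t\Big].$$

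This is a martingale with initial value at most $e^{aK/M}$. By a union bound over $s$, with probability at least $1-M^{-2}$,

$$\sum_k\ln(1+a\pi_{k,t}(s))\le aK/M+3\ln M\qquad\text{for all }s,t.$$

For $\pi\le\theta$ we have $\ln(1+a\pi)\ge a\pi/(1+a\theta)$. Since $a\theta\to0$ and $aK/M=K^{\epsilon/2}\gg\ln M$, (2) follows.

(b) Let

$$\Lambda_t(s)=\prod_{j\le t}\frac{P_{X_j(s)}(Y_{k,j})}{Q_j(Y_{k,j})},\qquad\bar\Lambda_t=\frac1M\sum_s\Lambda_t(s).$$

Then $M\pi_{k,t}(S_k)=\Lambda_t(S_k)/\bar\Lambda_t$. Given $\mathcal H_{t-1}$, the output $Y_{k,t}$ has density $\bar\Lambda_t/\bar\Lambda_{t-1}$ with respect to $Q_t$. So $1/\bar\Lambda_t$ is a supermartingale, and $\min_t\bar\Lambda_t\ge K^{-\delta/2}$ with probability $1-o(1)$.

Choose $r>0$ so that the Rényi divergence of order $1+r$ is at most $(1+\delta)\mathrm{KL}(P_x\|Q)$ for all $x$ and $Q$. For finite alphabets this is possible by continuity. For (G) that divergence is $(1+r)|x|^2$. Given the directions,

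$$\Lambda_t(S_k)^r\exp\Big(-r(1+\delta)\sum_{j\le t}\mathrm{KL}(P_{U_{k,j}}\|Q_j)\Big)$$

is a supermartingale. It stays below $K^{r\delta/2}$ with probability $1-o(1)$, which proves (3). ∎

## III. Main Results

We state the two limiting regions, prove their converses, and then give the strategies that attain them. Convergence of regions is in Hausdorff distance. The strategies give equal rates to all users.

### A. Capacity-Distortion Region

For (G) and (F), define

$$\Gamma=\frac{\ln K}{c},\qquad c=\max_{x\ne0}\frac{\mathrm{KL}(P_x\|P_0)}{b(x)}.$$

For (G), $c=1$. For (N), Theorem 1 assumes that $\ln K/\ln(M/B)$ tends to a finite non-integer $g$, and we put $\Gamma=\lceil g\rceil$.

**Theorem 1 (narrow beams).** Consider (G), (F), or (N) under the assumption above. Suppose that

$$\frac BM\to0,\qquad\frac BK\to\rho\in(0,\infty],\qquad\frac{LB}{M\Gamma}\to\tau\in(0,\infty),$$

with $\rho<\infty$ for (G). Define $G(f,u)=fC(\rho u/f)$ and $G(0,u)=0$. If $\rho=\infty$, define $G(f,u)=fC_\infty$ instead.

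Then $\mathcal C_K$ converges to the closure of the set of pairs satisfying

$$R\le\frac1\tau\int_0^\tau G\big(F(x),1-F'(x)\big)\,dx,\qquad D\ge2(1-F(\tau)) \tag{4}$$

for some nondecreasing 1-Lipschitz $F:[0,\tau]\to[0,1]$ with $F(0)=0$.

Here $F$ is the fraction of users found, and $F'$ is the fraction of the budget spent on search. The function $G$ is continuous, concave, and nondecreasing in both arguments. For the Gaussian channel the integrand is $F\ln(1+\rho(1-F')/F)$.

**Remark 1.** Let $\rho<\infty$ and $\tau\le1$. The capacity is positive, but the minimum distortion $2(1-\tau)$ forces $F'=1$ and hence $R=0$. So the trivial tradeoff of [1] fails with many users, even without noise.

If $\rho=\infty$, then $F(x)=\min(x,1)$ is best for both tasks. The minimum distortion is $2[1-\tau]^+$. The capacity is $C_\infty\tau/2$ for $\tau\le1$, and $C_\infty(1-1/(2\tau))$ otherwise.

For wide beams, we call $p$ a *schedule* if it is a random step function $p:[0,\infty)\to[0,b_{\max}]$ with finitely many possible realizations. Define

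$$T(p)=\inf\Big\{x:\int_0^xC(p(z))\,dz\ge1\Big\},\qquad\inf\emptyset=\infty.$$

**Theorem 2 (wide beams).** Consider (F) or (N). Suppose that $B/M\to\beta\in(0,\infty)$ and $L/\ln K\to\lambda\in(0,\infty)$, with $\gamma\lambda C_\infty\ne1$. Put

$$d=\lambda-\frac{1/\gamma-1}{C_\infty}.$$

Then $\mathcal C_K$ converges to the closure of the set of pairs satisfying

$$R\le C_\infty\,\mathbb E\big[1-T(p)/\lambda\big]^+,\qquad D\ge2\Pr(T(p)>d) \tag{5}$$

for some schedule with $\mathbb Ep(x)\le\beta$ for all $x$.

**Remark 2.** Suppose that $C(\beta)=C_\infty$, which for (N) means $\beta\ge1/2$. A constant schedule then attains the smallest possible value $T=1/C_\infty$. The limiting region is a rectangle, and the per-user capacity is

$$\Big[C_\infty-\frac{\ln K}{L}\Big]^++o(1).$$

The minimum distortion tends to $0$ if $\gamma\lambda C_\infty>1$, and to $2$ if $\gamma\lambda C_\infty<1$. Locating a user takes $\ln M$ nats, and only the first $\ln K$ of them reduce the rate.

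### B. Converse for Narrow Beams

Fix a small $\epsilon>0$ and put $\theta=K^{1-\epsilon}/M$. Let $\sigma_k$ be the first $t$ with $\pi_{k,t}(S_k)>\theta$, or $\infty$ if there is none. We first show that

$$\Pr\Big(\sigma_k\le L,\ \sum_{t\le\sigma_k}b(U_{k,t})<(1-2\epsilon)\Gamma\Big)=o(1). \tag{6}$$

For (G) and (F), this follows from (3) with $Q_j=P_0$ and small $\delta$, since $\mathrm{KL}(P_x\|P_0)\le cb(x)$.

For (N), fix the messages, the earlier blocks, and the other users' directions. The inputs are then determined by the outputs of user $k$, and $\pi_{k,t}$ is uniform on the directions consistent with these outputs. The output histories stopped at a finite $\sigma_k$ form a prefix-free set. Each has probability less than $1/(\theta M)=K^{-1+\epsilon}$.

These histories remain distinct when padded with zeros to length $L$. So at most $(L+1)^{\Gamma-1}=K^{(\Gamma-1)/g+o(1)}$ of them have fewer than $\Gamma$ ones. Since $\Gamma-1<g$, (6) holds for small $\epsilon$.

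*Cost of search.* Call a user *solitary* if no other user shares its direction. This fails with probability at most $K/M$. Averaging over users and blocks, define:

- $f_t$, the probability that user $k$ is solitary and $\sigma_k\le t$;
- $a_tB$, the expected cost spent in slot $t$ on directions that contain no user.

If $\pi_{k,t-1}(s)\le\theta$, conditional independence gives

$$\Pr(S_k=s,\ k\text{ solitary}\mid\mathcal H_{t-1})\le\frac{\pi_{k,t-1}(s)}{1-\theta}\Pr(s\text{ is empty}\mid\mathcal H_{t-1}).$$

Multiply by $b(X_t(s))$, sum over these pairs $(k,s)$, and apply (2). Averaged over blocks,

$$\frac1K\sum_k\mathbb E\big[b(U_{k,t});\ k\text{ solitary},\ t\le\sigma_k\big]\le(a_t+o(1))\frac BM. \tag{7}$$

Summing (7) over time and using (6) yields

$$f_t\le\frac\tau L\sum_{j\le t}a_j+2\epsilon+o(1). \tag{8}$$

*Distortion.* If $\hat S_k=S_k$ and $\sigma_k=\infty$, then the estimate is correct although its posterior probability is at most $\theta$. This event has probability at most $\theta$. Hence

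$$1-D/2\le f_L+o(1). \tag{9}$$

*Rate.* Let $Z_t$ record whether user $k$ is non-solitary, solitary with $t\le\sigma_k$, or solitary with $t>\sigma_k$. This status is determined before the noise of slot $t$ is drawn. It has at most $L+2$ possible trajectories per block. Let $\mathbf S$ denote all directions in all blocks. Fano's inequality and the chain rule give

$$nR_k\le I(W_k;Y_k^n,Z^n\mid\mathbf S)\le\ell\ln(L+2)+\sum_{t=1}^nI(U_{k,t};Y_{k,t}\mid Z_t).$$

Average over users and blocks, using the concavity of $C$. Per slot, the first status contributes at most $(K/M)C(B)=o(1)$. By (7), the second contributes at most $C(2B/M)=o(1)$. Solitary users together receive expected cost at most $(1-a_t)B$. Therefore

$$R\le\frac1L\sum_{t=1}^LG(f_{t-1},1-a_t)+o(1). \tag{10}$$

View $(a_t)$ as a step function $a$ on $[0,\tau]$, and put $F(x)=\min(1,\int_0^xa)$. Then $F'\le a$. By (8)–(10) and the monotonicity and uniform continuity of $G$, this $F$ satisfies (4) up to an error that vanishes as $K\to\infty$ and then $\epsilon\to0$. ∎

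### C. Converse for Wide Beams

Users that have not been found now receive a non-negligible signal, so bounding each user's mutual information is not enough. We first record that (5) is stable under small changes.

**Lemma 2.** Fix a small $\eta>0$, and let $\delta>0$ be sufficiently small. Suppose that a schedule $p$ has $\mathbb Ep(x)\le\beta+\delta$ for all $x$, and that $\int_0^{T'}C(p)\ge1-\delta$ whenever the random time $T'$ is finite.

Then there is a schedule $\tilde p$ with $\mathbb E\tilde p(x)\le\beta-\delta$ for all $x$ and the following property. Let $\tilde T$ be the first $x$ with $\int_0^xC(\tilde p)\ge1+\delta$. Outside an event of probability $O(\eta)$,

$$\tilde T\le T'+\eta,\qquad\text{and}\qquad T'\le d+2\delta/C_\infty\ \Rightarrow\ \tilde T\le d-\delta.$$

*Proof.* First take $\tilde p=(1-\eta)p+\eta b_{\max}$. By concavity,

$$\int_0^xC(\tilde p)\ge(1-\eta)\int_0^xC(p)+\eta C_\infty x.$$

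Since $C_\infty T'\ge1-\delta$, the right side is at least $1-\delta+C_\infty\eta^2\ge1+\delta$ at $x=T'+\eta$.

The assumption $\gamma\lambda C_\infty\ne1$ means that $C_\infty d\ne1$. If $C_\infty d<1$, the implication is vacuous for small $\delta$. If $C_\infty d>1$ and $T'\le d+2\delta/C_\infty$, the right side at $x=d-\delta$ is at least $1+\eta(C_\infty d-1)-O(\delta)\ge1+\delta$.

Finally, replace $\tilde p$ by zero with probability $(\eta b_{\max}+2\delta)/\beta$. This gives the cost bound. ∎

*Extracting a schedule.* Fix $\eta$ and $\delta$ as in Lemma 2, with $1/\gamma-2\delta>1$. Split each block into $J\ge4\lambda C_\infty/\delta$ equal phases. Let $q_{k,j}$ be the average of $b(U_{k,t})$ over phase $j$, and put

$$w_{k,j}=\frac\lambda J\sum_{i\le j}C(q_{k,i}).$$

A slot in phase $j$ is *early* for user $k$ if $w_{k,j-1}\le1-\delta$, and *late* otherwise. Let $T'_k=j\lambda/J$ for the first $j$ with $w_{k,j}>1-\delta$, or $T'_k=\infty$ if there is none.

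We use the dual formula [15, Ch. 8]

$$C(q)=\inf_{Q,\ \mu\ge0}\ \max_x\big[\mathrm{KL}(P_x\|Q)+\mu(q-b(x))\big].$$

By compactness, for any $\delta'>0$, finitely many pairs $(Q,\mu)$ attain it within $\delta'$ on all of $[0,b_{\max}]$. In a phase with average cost $q$, the pair chosen for $q$ makes the average of $\mathrm{KL}(P_{U_{k,t}}\|Q)$ at most $C(q)+\delta'$. In the current, incomplete phase we use the capacity-achieving output law, for which every divergence is at most $C_\infty$.

Apply Lemma 1(b), with a sufficiently small tolerance, to each of the finitely many resulting sequences of reference laws. With probability $1-o(1)$, for every $j$ and every $t$ in phase $j$,

$$\ln\big(M\pi_{k,t}(S_k)\big)\le(w_{k,j-1}+\delta/2)\ln K. \tag{11}$$

On this event, $\pi_{k,t-1}(S_k)\le K^{1-\delta/2}/M$ in every early slot.

Choose a user and a block uniformly. Let $p$ equal $q_{k,j}$ on the $j$-th interval of length $\lambda/J$ if phase $j$ is early, and zero elsewhere. By (1), (2), (11), and the boundedness of $b$,

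$$\mathbb Ep(x)\le\beta+o(1)\qquad\text{for all }x.$$

Thus Lemma 2 applies to $p$ and $T'=T'_k$.

Except with probability $o(1)$, a correct estimate requires $\pi_{k,L}(S_k)\ge K^{-\delta/2}$. By (11), it then requires $w_{k,J}\ge1/\gamma-2\delta>1$. In that case $T'$ is finite and $w_{k,J}\le1+C_\infty(\lambda-T')$. Hence

$$1-D/2\le\Pr(T'\le d+2\delta/C_\infty)+o(1). \tag{12}$$

*An entropy inequality.* It remains to show that early slots contribute no rate. Let $t$ now range over all $n$ slots, with posteriors referring to the current block. Give user $k$ the enhanced output

$$V_{k,t}=\begin{cases}(U_{k,t},Y_{k,t}),&t\text{ early for }k,\\ Y_{k,t},&t\text{ late for }k.\end{cases}$$

The past $V_k^{t-1}$ determines whether $t$ is early for $k$. For $A\subseteq A'\subseteq[K]$, define

$$\begin{aligned}\Phi_t(A',A)&=I(U_{A',t};V_{A',t}\mid V_{A'}^{t-1},W_A,\mathbf S)\\&=H(V_{A',t}\mid V_{A'}^{t-1},W_A,\mathbf S)-\sum_{k\in A'}H(Y_{k,t}\mid U_{k,t}).\end{aligned} \tag{13}$$

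Then $0\le\Phi_t(A',A)\le|A'|\ln|\mathcal X|$.

**Lemma 3.** Let $A$ be a uniformly random subset of $A'$. Uniformly in $A'$ and $t$,

$$\mathbb E_A\big[\Phi_t(A',A)-2\Phi_t(A,A)\big]\le\frac{C_\infty}2\sum_{k\in A'}\Pr(t\text{ is late for }k)+o(K).$$

*Proof. Step 1: remove the late users.* Fix $A$ and put $\mathcal P=(V_{A'}^{t-1},W_A,\mathbf S)$. By (13), enlarging the conditioning in $\Phi_t(A,A)$ to $\mathcal P$ can only decrease it. Let $E$ be the set of early users in $A'$, and let $Y^\circ$ be the current outputs of the late users in $A$.

Apply the chain rule in the following order: $Y^\circ$, the early users, and the late users of $A'\setminus A$. The first group contributes the same nonnegative amount to both mutual informations. Each user in the last group contributes at most $C_\infty$. It therefore suffices to show that $\mathbb E_A\Delta\le o(K)$, where

$$\Delta=H(U_{E,t}\mid\mathcal P,Y^\circ)-2H(U_{E\cap A,t}\mid\mathcal P,Y^\circ).$$

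*Step 2: hide the identities.* Let $\mathcal T$ consist of:

- all messages and all outputs before slot $t$;
- the set $E$, and all directions except the current ones of its members;
- the current outputs of the late users in $A'$.

Whether a user is early depends only on the past inputs in its direction. So there is a set $\mathcal E$ of early directions, determined by $\mathcal T$ and common to all users. Given $\mathcal T$, the directions $S_k$, $k\in E$, are independent with laws $\tilde\pi_k=\pi_{k,t-1}(\cdot\mid\mathcal E)$.

Put $N=|E|$ and draw a uniform bijection $\kappa:[N]\to E$. Let $s_i=S_{\kappa(i)}$ and $\xi_i=X_t(s_i)$. Let $u_i$ be the earlier inputs of this block in direction $s_i$, and let $y_k$ be the earlier outputs of user $k$ in this block.

Form $\Omega$ from $(\mathcal P,Y^\circ,E)$ by deleting the current directions and in-block input histories of the users in $E$, and adding the list $(s_i,u_i)_{i\le N}$. Then $(\Omega,\kappa)$ carries the same information as $(\mathcal P,Y^\circ,\kappa)$. Also, $(\Omega,\xi)$ is a function of $(\mathcal T,s)$. By Bayes' rule,

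$$\Pr(\kappa\mid\mathcal T,s)\ \propto\ \prod_i\tilde\pi_{\kappa(i)}(s_i)\ \propto\ \prod_iP(y_{\kappa(i)}\mid u_i).$$

The normalizing constants of the posteriors cancel, because each user appears exactly once. The last expression depends on $(\mathcal T,s)$ only through $\Omega$. Hence $\kappa$ and $\xi$ are independent given $\Omega$.

Let $\varphi_i$ be the law of $\kappa(i)$ given $(\mathcal T,s)$. It is a function of $\Omega$ and does not depend on the choice of $A$. Put $h_i(\omega)=H(\xi_i\mid\xi_1,\dots,\xi_{i-1},\Omega=\omega)$. The chain rule gives

$$H(U_{E,t}\mid\mathcal P,Y^\circ)=\mathbb E\sum_ih_i(\Omega).$$

For every index set $I$, we have $H(\xi_I\mid\Omega=\omega)\ge\sum_{i\in I}h_i(\omega)$. Taking $I=\kappa^{-1}(A)$ and using the conditional independence,

$$H(U_{E\cap A,t}\mid\mathcal P,Y^\circ)\ge\mathbb E\sum_i\varphi_i(A)h_i(\Omega).$$

Thus $\Delta\le\ln|\mathcal X|\ \mathbb E\sum_i|1-2\varphi_i(A)|$. For uniform $A$, we have $\mathbb E_A(1-2\varphi_i(A))^2=\sum_k\varphi_i(k)^2$. By Cauchy–Schwarz,

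$$\mathbb E_A\Delta\le\ln|\mathcal X|\,\Big(K\,\mathbb E\sum_i\varphi_i(\kappa(i))\Big)^{1/2}. \tag{14}$$

*Step 3: the identities cannot be recovered.* Put $\nu=\sum_{k\in E}\tilde\pi_k$ and $\psi_i(k)=\tilde\pi_k(s_i)/\nu(s_i)$.

Given $\mathcal T$, compare the pairs $(\kappa(i),s_i)_{i\le N}$ with $N$ independent pairs, each with law $\tilde\pi_k(s)/N$. The likelihood ratio is at most $N^N/N!\le e^N$. Under the comparison law, the labels given the directions are independent with laws $\psi_i$. The chain rule, and superadditivity of relative entropy with respect to a product law, give

$$\mathbb E\sum_i\mathrm{KL}(\varphi_i\|\psi_i)\le\mathbb EN\le K.$$

The negative part of a log-likelihood ratio has mean at most one. Therefore

$$\mathbb E\sum_i\Big[\ln\frac{\varphi_i(\kappa(i))}{\psi_i(\kappa(i))}\Big]^+\le2K.$$

By Markov's inequality, the expected number of indices for which this ratio exceeds $K^{\delta/8}$ is $o(K)$.

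Next, for $k=\kappa(i)$ we have $\psi_i(k)\le K^{-\delta/4}$ unless one of the following holds.

1. $\pi_{k,t-1}(S_k)>K^{1-\delta/2}/M$. By (11), this affects $o(K)$ early users in expectation.
2. $\pi_{k,t-1}(\mathcal E)<K^{-\delta/8}$. Such a user is early with probability less than $K^{-\delta/8}$.
3. $\nu(S_k)<K^{1-\delta/8}/M$. Given $\mathcal T$, the expected number of such users is the $\nu$-mass of these directions, which is at most $K^{1-\delta/8}$.

So $\varphi_i(\kappa(i))\le K^{-\delta/8}$ for all but an expected $o(K)$ indices. The right side of (14) is therefore $o(K)$. ∎

*Rate.* Fix $m$. Let $A_0=[K]$, and let $A_{i+1}$ be a uniformly random subset of $A_i$. For each realization of these sets, Fano's inequality and (13) give

$$\begin{aligned}n\sum_{k\in A_i\setminus A_{i+1}}R_k&\le I(W_{A_i\setminus A_{i+1}};V_{A_i}^n\mid W_{A_{i+1}},\mathbf S)\\&=\sum_t\big[\Phi_t(A_i,A_{i+1})-\Phi_t(A_i,A_i)\big].\end{aligned}$$

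Define

$$z_i=\frac{2^i}{nK}\,\mathbb E\sum_t\Phi_t(A_i,A_i)\in[0,\ln|\mathcal X|].$$

The average fraction of late slots is $\alpha=\mathbb E[1-T'/\lambda]^+$. Average the Fano bound over the sets, apply Lemma 3, and multiply by $2^{i+1}/(nK)$. This gives

$$R\le C_\infty\alpha+2(z_{i+1}-z_i)+o(1),\qquad0\le i<m.$$

Averaging over $i$,

$$R\le C_\infty\,\mathbb E[1-T'/\lambda]^++\frac{2\ln|\mathcal X|}m+o(1). \tag{15}$$

The schedule $\tilde p$ of Lemma 2 meets the cost constraint and has $T(\tilde p)\le\tilde T$. By (12) and (15), it satisfies (5) up to $O(\eta+1/m)+o(1)$. Letting $K\to\infty$, and then $m\to\infty$ and $\eta\to0$, proves the converse. ∎

### D. Transmission and Estimation Strategy

Both strategies draw pilots and code symbols independently in every block, from a fixed finite set $\mathcal X_0\subseteq\mathcal X$. If an input would violate (1), the BS stays silent for the rest of the block. We analyze each strategy without this rule and show that it is invoked with probability $o(1)$.

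Under the random code, each user sees a channel that is memoryless from block to block. Let $\Xi$ be the code symbols intended for user $k$ in one block, in slots determined by $S_k$. Let $Y$ be its outputs in these slots, and let $\tilde Y$ be the outputs it would have if $\Xi$ were delivered. If delivery fails with probability $p_f$, conditioning on the failure indicator gives

$$I(\Xi;Y\mid S_k)\ge I(\Xi;\tilde Y\mid S_k)-\ln2-p_fL\ln|\mathcal X_0|. \tag{16}$$

So $p_f=o(1)$ costs only $o(1)$ in rate. As $\ell\to\infty$, the error probability vanishes for most codes. One of these has distortion at most the ensemble average plus a vanishing term.

A *test at level $z$* accepts a word $x$ for an output $y$ if $P(y\mid x)/\bar P(y)>z$, where $\bar P$ is the output law of a random word and $0/0=0$. For every $y$, Markov's inequality shows that an independent word is accepted with probability at most $1/z$.

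**Narrow beams.** Fix a small $\epsilon>0$ and an integer $J$, and put $L'=L/J$. We need two kinds of random pilot words of length $L'$, each with its expected cost spread evenly over the slots.

| Word | Expected cost | Probability of accepting an independent word |
|---|---|---|
| Screening | at most $(1+2\epsilon)\Gamma$ | at most $K^{-1-\epsilon}$ |
| Confirmation | $O(\Gamma)$ | at most $M^{-2}$ |

In both cases the word actually sent must be accepted with probability $1-o(1)$.

For (G) and (F), let $x^*$ attain $c$, with $x^*=1$ for (G). For a word of expected cost $e$, let each symbol independently equal $x^*$ with probability $\omega=e/(L'b(x^*))$, and $0$ otherwise. Here $\omega=O(B/M)\to0$.

Write $\zeta=P_{x^*}(Y)/P_0(Y)$. The information density of one symbol is

$$\mathbb 1\{U=x^*\}\ln\zeta-\ln(1+\omega(\zeta-1)).$$

The ratio $\zeta$ has all moments, and has mean one under $P_0$. So this density has mean $\omega\,\mathrm{KL}(P_{x^*}\|P_0)+O(\omega^2)$ and variance $O(\omega)$. Its sum over the word is $ce(1+o(1))$ in probability. For screening, take $e=(1+2\epsilon)\Gamma$ and level $K^{1+\epsilon}$. For confirmation, take $e=3\ln M/c$ and level $M^2$.

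For (N), take a uniform word of weight $\Gamma$ and accept only an exact match. There are $\binom{L'}{\Gamma}=K^{\Gamma/g+o(1)}\ge K^{1+\epsilon}$ such words. A larger constant weight gives a confirmation word.

Given $F$, put $F_j=F(j\tau/J)$ and $a_j=(F_j-F_{j-1})J/\tau$, with $F_j=0$ for $j\le0$. Choose disjoint batches of directions, where batch $j$ has size $(1-4\epsilon)(F_j-F_{j-1})M$. In phase $j$ the BS does three things at once.

1. It sends independent screening words on batch $j$. A direction is shortlisted if its word is accepted for some user.
2. It sends independent confirmation words on the shortlist of batch $j-1$. If a word is accepted for a user, that direction becomes the user's estimate.
3. If $F_{j-2}>0$, it sends code symbols to the users located in batches $1,\dots,j-2$, serving one user per direction. Their law has finite support, mean cost at most $q_j=\rho(1-a_j)/F_{j-2}$, and mutual information at least $C(q_j)-\epsilon$. If $\rho=\infty$, it uses a capacity-achieving law.

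The shortlists have expected total size at most $K+MK^{-\epsilon}=o(M)$. The probability of any false confirmation is at most $KM\cdot M^{-2}=o(1)$. Hence a user in the first $J-1$ batches is solitary and correctly located with probability $1-o(1)$.

With probability $1-o(1)$, the conditional mean costs per slot of the three operations are at most

$$(1-2\epsilon+o(1))a_jB,\qquad o(B),\qquad(1-4\epsilon)(1-a_j)B+o(B).$$

The cost in a slot is a sum of bounded, conditionally independent terms. By the Chernoff bound, it exceeds $B$ in some slot with probability at most $Le^{-\Omega(B)}+o(1)=o(1)$.

By (16), the strategy achieves

$$R\ge\frac{1-4\epsilon}J\sum_{j=1}^JG(F_{j-2},1-a_j)-\epsilon-o(1),\qquad D\le2\big(1-(1-4\epsilon)F_{J-1}\big)+o(1).$$

As $J\to\infty$, the slopes $a_j$ converge to $F'$ almost everywhere. Dominated convergence and $\epsilon\to0$ give (4). This completes the proof of Theorem 1. ∎

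**Wide beams.** Apply Lemma 2 to a schedule from (5), with $T'=T(p)$. Partition the directions into classes, one for each realization $(\tilde p,\tilde T)$, with sizes proportional to their probabilities. Classes with $\tilde T\ge\lambda$ stay silent. Every other class is treated as follows.

1. Until slot $\tilde T\ln K$, each direction sends independent pilot symbols. In slot $t$, their law attains $C(\tilde p(t/\ln K))$.
2. For each user, the BS lists the directions whose words pass a test at level $K^{1+\delta/2}$. Each listed direction is assigned to one user that lists it. The other directions are switched off.
3. A direction assigned to user $k$ carries that user's code for the rest of the block. The codebook has an independent capacity-achieving symbol for every message, slot **and direction**.

The receiver knows its direction, so it sees an ordinary random code for its message. The BS knows the messages, so it sees a random code for the direction. This extends to noisy channels the joint use of one signal in [1], [2].

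For fixed messages, we may draw every direction's full word in advance, since its law does not depend on the assignment. A user's output is then one of two sequences, according to whether its direction stays on. Both sequences are independent of the words in other directions. The bounds on false acceptance therefore hold with an extra factor of two.

By the law of large numbers, a user in an active class lists its own direction with probability $1-o(1)$. Some other user lists that direction with probability at most $K/M+2K^{-\delta/2}=o(1)$.

The expected number of listed directions is at most $K+2MK^{-\delta/2}=o(M)$, so data cost $o(M)$ per slot with probability $1-o(1)$. Pilots have mean cost at most $(\beta-\delta+o(1))M$ per slot. By Hoeffding's inequality, (1) holds throughout the block with probability $1-o(1)$. Hence (16) gives the rate

$$C_\infty\,\mathbb E[1-\tilde T/\lambda]^+-o(1).$$

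To estimate $S_k$, the BS considers the directions on user $k$'s list in classes with $\tilde T<d$. It tests their data words at level $K^{C_\infty(\lambda-\tilde T)-\delta/2}$. A true direction in such a class passes with probability $1-o(1)$. In each such class, the expected number of wrong directions that pass both tests is at most

$$2MK^{-1-C_\infty(\lambda-\tilde T)}=o(1),$$

because $1+C_\infty(\lambda-d)=1/\gamma$. Thus $D\le2\Pr(\tilde T\ge d)+o(1)$. By Lemma 2, letting $\eta\to0$ gives (5). This completes the proof of Theorem 2. ∎

## IV. Conclusion

We determined the limiting per-user capacity-distortion region of Gaussian, finite noisy, and noiseless binary beam-pointing downlinks, under the scalings of Theorems 1 and 2. Communication and sensing compete until a user can be told apart from the other users, which takes $\ln K$ nats. The rest of its localization causes no first-order loss. The competing stage is absent for one user, which is consistent with the trivial tradeoff of [1].

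The region for fixed $K$, the Gaussian channel with $B/K\to\infty$, and the excluded critical parameter values are not settled here.
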